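# Limits to the concentration of the integrated squared error for directional and linear random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest polynomial rate at which the integrated squared error of an arbitrary density estimator can obey a central limit theorem is determined. The densities live on a directional-linear space of dimension $d$ and have $s\in\mathbb N$ bounded, uniformly continuous and square-integrable derivatives. For errors of order $n^{-\alpha}$, $0<\alpha\le 2s/(2s+d)$, the best norming valid at every such density is $n^{1-\alpha d/(4s)}$, whatever the centring. For compactly supported densities, a transition is found at $\alpha=s/(s+d)$. Above it, faster polynomial normings fail almost everywhere under a fixed prior. Below it, every prior admits an estimator whose error is eventually nonrandom at almost every density. The smallest worst-case variance of the error is also obtained with its exact asymptotic constant, over shrinking neighbourhoods in a Sobolev ball and for risks of larger order than the minimax risk. The results carry over to directional-directional data.

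## 1 Introduction

The Integrated Squared Error (ISE) of a density estimator is a random variable, and its mean describes the estimator only to the extent that the ISE is concentrated. For kernel estimators this concentration is well understood. Following Bickel and Rosenblatt (1973), Hall (1984) proved a Central Limit Theorem (CLT) for the ISE with Euclidean data, and Zhao and Wu (2001) treated the sphere $\Omega_q$.

García-Portugués, Crujeiras and González-Manteiga (2015) obtained the CLT on $\Omega_q\times\mathbb R$ for densities with three derivatives. With both bandwidths proportional to $n^{-\alpha/4}$, where $\alpha\le4/(q+5)$, the ISE has order $n^{-\alpha}$ and their Corollary 1 gives the norming $n^{(1+\alpha)/2}$. The endpoint is their bandwidth-free rate $n^{(q+9)/(2(q+5))}$. Under three derivatives, none of these errors has the minimax order. To decide how far their rates can be improved, one therefore needs the relation between the size and the fluctuation of the ISE at every level of accuracy.

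Two lines of work on lower bounds are close to this question. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of an estimator whose bias is small. This does not bound the fluctuation of its loss, since an estimator may vary widely at a nearly constant distance from the target. Li (1989), Baraud (2004) and Robins and van der Vaart (2006) give lower bounds for confidence balls, which limit how well the loss can be approximated by a function of the *data*. The centring in a CLT is instead a function of the *unknown density*.

This work treats all estimators and all centrings. For $s$ square-integrable derivatives and $d=q+1$, the best norming valid at every density is shown to be $n^{1-\alpha d/(4s)}$. In the circular-linear case with $s=3$ and error $n^{-2/3}$, the kernel rate $n^{5/6}$ can be raised to $n^{8/9}$ and to no higher power. For compactly supported densities, the lower bound holds almost everywhere under a suitable prior when $\alpha>s/(s+d)$, and it fails almost everywhere under every prior when $\alpha<s/(s+d)$. Finally, the exact constant is found for the variance of the ISE when the permitted risk is of larger order than the minimax risk.

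Section 2 fixes the notation. Section 3 gives the optimal rate, Section 4 the transition, and Section 5 the exact variance and the directional-directional extension. The main results are proved in Appendix A, using the lemmas of Appendix B.

## 2 Background

Let $\mathcal M=\Omega_q\times\mathbb R$, with $q\ge1$, dimension $d=q+1$ and Laplace–Beltrami operator $\Delta$. The area of $\Omega_q$ is $\omega_q$. The norm and inner product of $L^2(\mathcal M)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $R(f)=\|f\|^2$. For vectors, $|\cdot|_p$ is the $\ell_p$ norm.

Fix an integer $s\geq1$ and put $[f]_s=\|(-\Delta)^{s/2}f\|$. Let $\mathcal D_s$ be the set of densities such that:

- **A1.** $f$ and its first $s$ covariant derivatives are bounded and uniformly continuous.
- **A2.** $[f]_s<\infty$.

For $s=3$, A1 corresponds to the smoothness condition of García-Portugués et al. (2015), and A2 adds square integrability. The set $\mathcal D_s$ is complete for the distance $\|f-g\|_{C^s}+[f-g]_s+\|f-g\|_{L^1}$. So is the subset $\mathcal D_s^0$ of densities supported in $\Omega_q\times[-1,1]$. Denote by $\mathcal B(f_0,\kappa)$ the densities in $\mathcal D_s$ that are within distance $\kappa$ of $f_0$ and vanish wherever $f_0$ does.

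The sample $Y_i=(\mathbf X_i,Z_i)$, $i=1,\dots,n$, is drawn from $f$. An estimator $\hat f$ is any measurable, possibly randomized, function of the sample with values in $L^2(\mathcal M)$. It need not be a density. Its ISE is $I_n=\|\hat f-f\|^2$, and accuracy and concentration are measured jointly by
$$
\mathcal Q_n(f;r,w)=\sup_{a\in\mathbb R}\mathbb P_f\{I_n\le r,\ |I_n-a|\le w\},\qquad r,w>0 .
$$
A sequence of estimators has **rates $(\alpha,\beta)$ at $f$** if $I_n=O_{\mathbb P}(n^{-\alpha})$ and $I_n-a_n(f)=O_{\mathbb P}(n^{-\beta})$ for some nonrandom $a_n(f)$. Any CLT with norming $n^\beta$ implies the second condition.

Let $\lambda$ be a bounded, piecewise continuous, exponentially decaying function on $[0,\infty)$. Write $\lambda_h(y,y')$ for the integral kernel of $\Lambda=\lambda(-h^2\Delta)$. By homogeneity, $\lambda_h(y,y)$ does not depend on $y$. Moreover,
$$
\int\lambda_h(y,y')^2\,dy'=(\lambda^2)_h(y,y),\qquad 
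h^d\lambda_h(y,y)\xrightarrow[h\to0]{}J(\lambda):=\frac1{(2\pi)^d}\int_{\mathbb R^d}\lambda(|\xi|_2^2)\,d\xi. \tag{1}
$$
The limit is Weyl's law. It follows by Riemann summation from
$$
\lambda_h(y,y)=\frac1{2\pi\omega_q}\sum_{l\ge0}D_l\int_{\mathbb R}\lambda\big(h^2\{l(l+q-1)+\xi^2\}\big)\,d\xi,
$$
where $D_l\sim2l^{q-1}/(q-1)!$ is the dimension of the spherical harmonics of degree $l$. The same facts hold on the compact space $\mathcal M_L=\Omega_q\times(\mathbb R/2L\mathbb Z)$.

Now let $0\le\lambda\le1$ vanish outside $[0,2]$, and let $\mathsf e_n$ be a real function of unit norm whose spectral support for $-\Delta$ lies in $[n^4,\infty)$. Define
$$
\hat f_{\lambda,h}=\frac1n\sum_{i=1}^n\lambda_h(\cdot,Y_i)+\hat\xi^{1/2}\mathsf e_n,\qquad
\hat\xi=\frac1{n^2}\sum_{i,j=1}^n(\lambda-\lambda^2)_h(Y_i,Y_j)\ge0. \tag{2}
$$
The second addend is a deliberate error, which cancels the part of the ISE that is linear in the sample. For $\lambda=\mathbb 1_{[0,1]}$ it vanishes and (2) is the usual *projection estimator*. In that case $J(\lambda^2)=v_d:=\omega_{d-1}/\{d(2\pi)^d\}$.

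## 3 Optimal rate for the fluctuations of the integrated squared error

### 3.1 Main result

**Theorem 1 (Uniform bounds).** *Let $f_0\in\mathcal D_s$ and $\kappa>0$. There are constants $c,C>0$ and $r_0\in(0,1)$ such that the following hold whenever $n^{-2s/(2s+d)}\le r\le r_0$.*

*i. If an estimator satisfies $\mathcal Q_n(f;r,w)\ge0.99$ for all $f\in\mathcal B(f_0,\kappa)$, then*
$$w\ge c\,n^{-1}r^{-d/(4s)}.$$

*ii. The projection estimator with $h=r^{1/(2s)}$ satisfies $\mathbb E_f[I_n]\le Cr$ and $\mathbb V\mathrm{ar}_f[I_n]^{1/2}\le Cn^{-1}r^{-d/(4s)}$ for all $f\in\mathcal B(f_0,\kappa)$.*

A smaller error thus forces a larger absolute fluctuation. Part *i* assumes no moments, so it applies to limits in distribution. The next result removes the uniformity in $f$. Put
$$
\beta^*=1-\frac{\alpha d}{4s}.
$$

**Theorem 2 (Best norming at fixed densities).** *Let $0<\alpha\le2s/(2s+d)$.*

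*i. At every $f\in\mathcal D_s$, the projection estimator with $h=n^{-\alpha/(2s)}$ satisfies $\mathbb E[I_n]=O(n^{-\alpha})$ and*
$$n^{\beta^*}(I_n-\mathbb E[I_n])\xrightarrow{d}\mathcal N\big(0,2v_dR(f)\big).$$

*ii. If $\beta>\beta^*$, the densities at which any given sequence of estimators has rates $(\alpha,\beta)$ form a meagre subset of $\mathcal D_s$. The same is true within $\mathcal D_s^0$. In particular, these rates fail on a dense set.*

### 3.2 Comparison with the kernel estimator

For $s=3$, the exponent $\beta^*$ exceeds the kernel exponent $(1+\alpha)/2$ throughout $0<\alpha\le4/(q+5)$. At the endpoint, Theorem 2 reads as follows.

**Corollary 1.** *Let $\alpha=4/(q+5)$. Some sequence of estimators has rates $(\alpha,\beta)$ at every $f\in\mathcal D_3$ if and only if $\beta\le\frac{2(q+7)}{3(q+5)}$. On $\mathcal D_2$, the condition is $\beta\le\frac{q+9}{2(q+5)}$.*

The bandwidth-free rate of García-Portugués et al. (2015) is therefore the exact limit for two derivatives. A third square-integrable derivative improves it by the factor $n^{(q+1)/(6(q+5))}$.

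## 4 Fluctuations at almost every density

A meagre set can have full measure. Whether the exceptional set in Theorem 2 can be that large depends on $\alpha$.

**Theorem 3 (Transition at $\alpha=s/(s+d)$).**

*i. There is a Borel probability $\Pi_s$ on $\mathcal D_s^0$ with the following property. If $s/(s+d)<\alpha\le2s/(2s+d)$ and $\beta>\beta^*$, then every sequence of estimators fails to have rates $(\alpha,\beta)$ at $\Pi_s$-almost every $f$.*

*ii. Let $0<\alpha<s/(s+d)$ and let $\Pi$ be any Borel probability on $\mathcal D_s^0$. There are nonrandomized estimators such that $\mathbb E_f[I_n]=O(n^{-\alpha})$ for every $f\in\mathcal D_s^0$ and, for $\Pi$-almost every $f$ and some nonrandom $a_n(f)$,*
$$\mathbb P_f\{I_n=a_n(f)\text{ for all large }n\}=1.$$

Below the transition, every norming is attainable at almost every density, yet no exponent above $\beta^*$ is attainable at all densities. No fixed prior on $\mathcal D_s^0$ can then witness Theorem 2.

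The estimator in part *ii* rounds $N\asymp r^{-d/(2s)}$ empirical coefficients, where $r=n^{-\alpha}$, by correlated sampling (Kleinberg and Tardos, 2002). This device is borrowed from replicable estimation. The transition occurs at $nr\asymp N^2$, the sample size that appears for replicable mean estimation in Hopkins et al. (2024). Replicability asks that the whole output be exactly reproducible. Part *i* shows that the same barrier applies when only the value of the loss has to be stable, and only approximately.

The case $\alpha=s/(s+d)$ is covered by Theorem 2, but it is left open in the almost-everywhere sense.

## 5 Smallest variance of the integrated squared error

### 5.1 Exact constant

For $f_0\in\mathcal D_s$ and $M,\kappa>0$, let
$$
\mathcal S_\kappa=\{f\in\mathcal D_s:[f-f_0]_s^2\le M,\ \|f-f_0\|_\infty\le\kappa\}.
$$
Let $V_n$ be the infimum of $\sup_{f\in\mathcal S_\kappa}\mathbb V\mathrm{ar}_f[I_n]$ over all estimators with $\sup_{f\in\mathcal S_\kappa}\mathbb E_f[I_n]\le r_n$. The permitted risk is required to be of larger order than the minimax risk:

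- **A3.** $r_n\to0$ and $n^{2s/(2s+d)}r_n\to\infty$.

**Theorem 4 (Exact asymptotic variance).** *Under A3, with $c_{s,d}=8s^2v_d/\{(d+2s)(d+4s)\}$,*
$$
2c_{s,d}R(f_0)\le\liminf_{n\to\infty} n^2\Big(\frac{r_n}M\Big)^{\frac d{2s}}V_n
\le\limsup_{n\to\infty} n^2\Big(\frac{r_n}M\Big)^{\frac d{2s}}V_n\le2c_{s,d}\{R(f_0)+2\kappa\}.
$$
*The upper bound is approached by estimators of the form (2) that do not depend on $f_0$.*

The two bounds meet as $\kappa\to0$. The factor $2R(f)$, familiar from the kernel CLT, is thus intrinsic to the problem. The optimal multiplier is $\lambda(t)=(1-t^s)_+$, which has the form of the weights in the minimax test of Ermakov (1990). At equal bandwidth it multiplies the asymptotic variance of the projection estimator by $c_{s,d}/v_d$, which is $9/14$ for $s=3$ and $q=1$.

The lower bound in Theorem 4 concerns the variance itself. For limits in distribution, only the rate is determined here.

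### 5.2 Extension to directional-directional data

**Corollary 2.** *Theorems 1–4 hold on $\Omega_{q_1}\times\Omega_{q_2}$, with $d=q_1+q_2$ and $\mathcal D_s^0=\mathcal D_s$.*

## Appendix A. Proofs of the main results

The lower bounds in Theorems 1–3 use submodels
$$
f_\theta=f_0+\sum_{k=1}^N\theta_k\psi_k,\qquad\theta\in[-2\tau,2\tau]^N,
$$
that satisfy the following condition for some $b>0$.

- **B.** The $\psi_k$ are orthonormal, integrate to zero and have disjoint supports, on which $f_0\ge3b$. Moreover, $\tau\|\psi_k\|_\infty\le b$ and $\rho:=(b/n)^{1/2}\le\tau$.

Throughout, $U$ denotes a vector of independent variables with density $\nu(u)\propto(1-u^2)_+^4$.

Such functions are built as follows. Fix a ball $O$ on which $f_0\ge4b$. For small $h$, place in $O$ a number $2N\asymp h^{-d}$ of disjoint isometric copies of a smooth bump of radius $h$. Subtract them in pairs and normalize. Then $\|\psi_k\|_{C^s}\le Ch^{-s-d/2}$. For $\tau=\gamma h^{s+d/2}$, the distance from $f_\theta$ to $f_0$ in $\mathcal D_s$ is at most $C\gamma$.

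### A.1 Optimal rate

**Proof of Theorem 1.** Fix $\gamma$ so small that all $f_\theta$ lie in $\mathcal B(f_0,\kappa)$ and $\tau\|\psi_k\|_\infty\le b$. Take $h=Kr^{1/(2s)}$. Since $nr^{(2s+d)/(2s)}\ge1$,
$$
\frac r{N\tau^2}\le CK^{-2s},\qquad\frac{\rho^2}{\tau^2}\le CK^{-2s-d}.
$$
Choose $K$ large and then $r_0$ small. Condition B holds, and Lemma 4 gives $w\ge cN^{1/2}\rho^2$. This is part *i*.

Part *ii* follows from Lemma 1, because $\langle f-\Lambda f,f\rangle\le h^{2s}[f]_s^2$ and $(nh^d)^{-1}\le r$. ∎

**Proof of Theorem 2.** Part *i* follows from Lemma 1 and the last two inequalities.

For part *ii*, note first that $f\mapsto\mathcal Q_n(f;r,w)$ is upper semicontinuous. Indeed, $a$ may be restricted to $[0,r]$. If $f_j\to f$ and $a_j\to a$, then the laws of the sample converge in total variation, the ISE converges for each sample, and the event defining $\mathcal Q_n$ is given by closed conditions. Hence the sets
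$$
E_m=\{f:\mathcal Q_n(f;mn^{-\alpha},mn^{-\beta})\ge0.99\text{ for all }n\},\qquad m\in\mathbb N,
$$
are closed. Their union contains every $f$ at which the rates are $(\alpha,\beta)$.

If $E_m$ had an interior point, in $\mathcal D_s$ or in $\mathcal D_s^0$, it would contain some $\mathcal B(f_0,\kappa)$. Theorem 1 would then give $mn^{-\beta}\ge cm^{-d/(4s)}n^{-\beta^*}$ for all large $n$, which is false. Each $E_m$ is therefore nowhere dense, and Baire's theorem gives the last assertion. ∎

### A.2 The transition

**Proof of Theorem 3, part *i*.** Fix $f_0\in\mathcal D_s^0$. For all large $j$, take the above functions $\psi_{jk}$, $k\le N_j$, at scale $h=2^{-j}$. Let $\Pi_s$ be the law of
$$
f=f_0+\sum_j\tau_j\sum_kU_{jk}\psi_{jk},\qquad\tau_j=\gamma j^{-2}2^{-j(s+d/2)},
$$
where the $U_{jk}$ are independent with density $\nu$. The series converges in $C^s$. For small $\gamma$, we have $\sum_j\tau_j\max_k\|\psi_{jk}\|_\infty\le b$.

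Put $r=n^{-\alpha}\log n$ and $w=n^{-\beta}\log n$, and choose $j$ with $2^{-2sj}\asymp n^{-\alpha}(\log n)^6$. Then
$$
N_j=n^{\alpha d/(2s)+o(1)},\qquad N_j\tau_j^2\asymp n^{-\alpha}(\log n)^2,\qquad N_j\rho^2=O(n^{-\alpha}).
$$
Condition on all the other levels and absorb them into $f_0$. Condition B holds for large $n$, and Lemma 3 gives
$$
\int\mathcal Q_n(f;r,w)^2\,\Pi_s(df)\le C\Big\{N_j^{-1}+(\log n)^{-\frac12}+n^{\frac12\left(1-\alpha\frac{s+d}s\right)+o(1)}+n^{\frac12(\beta^*-\beta)+o(1)}\Big\}\to0.
$$
At any $f$ with rates $(\alpha,\beta)$, the integrand tends to one. By Fatou's lemma, these densities form a $\Pi_s$-null set. ∎

**Proof of Theorem 3, part *ii*.** For $2^j\le n<2^{j+1}$, only the first $m=2^j$ observations are used. Put $r=m^{-\alpha}$ and $h=r^{1/(2s)}$, and regard $f$ as a function on $\mathcal M_2$.

Let $e_1,\dots,e_N$ be the orthonormal eigenfunctions of $-\Delta$ with eigenvalue at most $h^{-2}$. Put $\theta_k=\langle f,e_k\rangle$ and $\hat\theta_k=m^{-1}\sum_{i\le m}e_k(Y_i)$. By (1) and the smoothness of $f$,
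$$
N\asymp h^{-d},\qquad\mathbb E_f|\hat\theta-\theta|_2^2\le CN/m,\qquad\Big\|f-\sum_k\theta_ke_k\Big\|^2=O(r).
$$

Let $\varphi$ be the $\mathcal N(0,(r/N)\mathbf I_N)$ density. Take a unit-rate Poisson process $\{(x_i,u_i,t_i)\}$ on $\mathbb R^N\times(0,\infty)^2$, independent of the sample. For $v\in\mathbb R^N$, let $\mathcal R(v)$ be the $x_i$ with smallest $t_i$ among the points satisfying $u_i\le\varphi(x_i-v)$. On the null event where this is undefined, put $\mathcal R(v)=v$.

The vector $\mathcal R(v)-v$ has density $\varphi$. Also, $\mathcal R(v)=\mathcal R(v')$ whenever the first point under either of the two graphs lies under both. Therefore
$$
\mathbb P\{\mathcal R(v)\ne\mathcal R(v')\}\le\int|\varphi(x-v)-\varphi(x-v')|\,dx\le(N/r)^{1/2}|v-v'|_2 .
$$

Set $\tilde\theta=\mathcal R(\hat\theta)$ if $|\mathcal R(\hat\theta)-\hat\theta|_2^2\le2r$, and $\tilde\theta=\hat\theta$ otherwise. The estimator is $\sum_k\tilde\theta_ke_k$ on $\Omega_q\times[-2,2)$ and zero elsewhere. Its risk is $O(r)$ at each $f\in\mathcal D_s^0$, for every realization of the process.

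Averaging over the process, and applying Chebyshev's inequality to a $\chi^2_N$ variable, gives
$$
\mathbb P\{\tilde\theta\ne\mathcal R(\theta)\}\le\frac2N+\frac{CN}{(mr)^{1/2}}\le C\Big(m^{-\frac{\alpha d}{2s}}+m^{\frac12\left(\alpha\frac{s+d}s-1\right)}\Big),
$$
uniformly in $f$. This bound is summable over $m=2^j$. By Tonelli's theorem, the processes for the different $j$ can be fixed so that
$$
\int\sum_j\mathbb P_f\{\tilde\theta\ne\mathcal R(\theta)\}\,\Pi(df)<\infty .
$$
For $\Pi$-almost every $f$, the Borel–Cantelli lemma shows that, almost surely, $\tilde\theta$ eventually equals the nonrandom vector $\mathcal R(\theta)$. The ISE is then nonrandom. ∎

### A.3 Smallest variance

**Proof of Theorem 4.** *Upper bound.* For $0<\varepsilon<1$, use (2) with
$$
\lambda(t)=\min\{1,(1+\varepsilon-t^s)_+\},\qquad h^{2s}=(1-\varepsilon)r_n/M .
$$
Since $1-\lambda(t)\le t^s\mathbb 1\{t^s>\varepsilon\}$ and $[f_0]_s<\infty$, we have $\langle f-\Lambda f,f\rangle\le h^{2s}\{M^{1/2}+o(1)\}^2$ uniformly on $\mathcal S_\kappa$. By A3, $(nh^d)^{-1}=o(r_n)$. Lemma 1 shows that the risk constraint holds for large $n$.

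The same lemma bounds the variance, with $R(f)\le R(f_0)+2\kappa$. Now let $\varepsilon\to0$ and use
$$
J\big((1-t^s)_+^2\big)=v_d\int_0^1(1-x^{2s})^2\,d\,x^{d-1}\,dx=c_{s,d}.
$$

*Lower bound: the submodel.* The argument averages a second-order information inequality of the type of Bhattacharyya (1946). Put
$$
\lambda(t)=(1-t^s)_+,\quad J_i=J(\lambda^i),\quad h=(r_n/M)^{1/(2s)},\quad\varsigma^2=\frac{r_nh^d}{J_1-J_2}.
$$
By A3, $n\varsigma^2\to\infty$.

Fix $A,B\in C_c^\infty(\{f_0>0\})$ with $\|A\|=1$ and $\int B=1$. Choose $L$ such that their supports lie in $\Omega_q\times(-L,L)$. Let $(e_k,\mu_k)$, $k\le N\asymp h^{-d}$, be the orthonormal eigenpairs of $-\Delta$ on $\mathcal M_L$ with $\lambda_k:=\lambda(h^2\mu_k)>0$. Define
$$
g_k=\varsigma\lambda_k^{1/2}(Ae_k-\langle A,e_k\rangle B),\qquad u_\theta=\sum_k\theta_kg_k,\qquad\Gamma(y,y')=\sum_kg_k(y)g_k(y').
$$
Each $g_k$ integrates to zero, and
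$$
\sum_k\|g_k\|^2\sim\frac{\varsigma^2J_1}{h^d},\qquad\sum_k[g_k]_s^2\to M,\qquad
\iint\frac{\Gamma(y,y')^2}{f_0(y)f_0(y')}\le\{1+o(1)\}\frac{\varsigma^4J_2}{h^d}R\Big(\frac{A^2}{f_0}\Big). \tag{3}
$$

To verify (3), note that $\sum_k\langle A,e_k\rangle^2\le1$. The terms containing $B$ are therefore negligible in the two sums, and they change $\Gamma/\varsigma^2$ by three rank-one kernels of bounded $L^2$ norm. The first relation then follows from (1).

For the second, the commutator of $(-\Delta)^s$ with multiplication by $A$ has order $2s-1$. Hence $[Ae_k]_s^2=\mu_k^s\|Ae_k\|^2+O(h^{1-2s})$, and (1) applies to $t^s\lambda=\lambda-\lambda^2$. The third relation follows from (1) and $2G(y)G(y')\le G(y)^2+G(y')^2$, with $G=A^2/f_0$.

*The weight.* Consider the norm
$$
p(\theta)=M^{-1/2}[u_\theta]_s+h^{-s/2}\|u_\theta\|_\infty+|\theta|_2/N .
$$
On $\{p\le1\}$, the function $f_\theta=f_0+u_\theta$ belongs to $\mathcal S_\kappa$ for large $n$, and $f_\theta/f_0\to1$ uniformly on $\{f_0>0\}$. Since $[u_\theta]_s\le Ch^{d/2}|\theta|_2$ and $\Gamma(y,y)\le Ch^{2s}$, the norm $p$ is $Ch^{1/2}$-Lipschitz.

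Let $\theta$ be standard normal. Sobolev embedding gives $\|\nabla u_\theta\|_\infty\le h^{-C}|\theta|_2$, so the supremum of $|u_\theta|$ is controlled by a grid of size polynomial in $1/h$. Consequently $\mathbb E\|u_\theta\|_\infty\le Ch^s\{\log(1/h)\}^{1/2}$, and (3) yields $\mathbb E[p(\theta)]\le1+o(1)$.

Fix a small $\varepsilon>0$ and let $\varphi_t$ be the $\mathcal N(0,t\mathbf I_N)$ density. By Gaussian concentration, $\varphi_t$ gives mass at most $e^{-c/h}$ to $\{p>1-\varepsilon/4\}$ for all $t\le1-\varepsilon$.

Let $\chi$ be the indicator of $\{p\le1-\varepsilon/8\}$ convolved with a smooth product density on $[-N^{-1/2},N^{-1/2}]^N$. For large $n$, it equals one on $\{p\le1-\varepsilon/4\}$ and vanishes outside $\{p\le1\}$. Its first and second partial derivatives are $O(N)$. Put
$$
\varpi=\chi\int_\varepsilon^{1-\varepsilon}\varphi_t\,dt .
$$
The heat equation gives $\Delta_\theta\int_\varepsilon^{1-\varepsilon}\varphi_t\,dt=2(\varphi_{1-\varepsilon}-\varphi_\varepsilon)$. Terms containing a derivative of $\chi$ have integral $O(N^Ce^{-c/h})$. Therefore
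$$
\int\varpi=1-2\varepsilon+o(1),\qquad\int(\Delta_\theta\varpi)_+\le2+o(1),\qquad\int|\nabla\varpi|_2\le CN^{1/2}. \tag{4}
$$

*The inequality.* Take an estimator that satisfies the risk constraint and has maximal variance $v<\infty$. Let $\ell_\theta$ be the likelihood, and put
$$
S=\frac{\nabla\ell_\theta}{\ell_\theta},\qquad H=\frac{\Delta_\theta\ell_\theta}{\ell_\theta}=\sum_{i\ne j}\frac{\Gamma(Y_i,Y_j)}{f_\theta(Y_i)f_\theta(Y_j)} .
$$
Both are centred, and $H$ is degenerate. Thus
$$
\mathbb E_\theta[(a^TS)^2]\le Cn\varsigma^2|a|_2^2,\qquad\mathbb E_\theta[H^2]=2n(n-1)\iint\frac{\Gamma(y,y')^2}{f_\theta(y)f_\theta(y')}.
$$
For every sample, $\Delta_\theta\|\hat f-f_\theta\|^2=2\sum_k\|g_k\|^2$. Integrating by parts twice against $\varpi\ell_\theta$ gives
$$
2\sum_k\|g_k\|^2\int\varpi=\int\mathbb E_\theta[I_n]\,\Delta_\theta\varpi\,d\theta+\int\mathbb C\mathrm{ov}_\theta\big[I_n,\ 2S^T\nabla\varpi+\varpi H\big]\,d\theta .
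$$
By (3) and (4), the right-hand side is at most
$$
\{2+o(1)\}r_n+v^{1/2}\Big[C\varsigma(nN)^{1/2}+\{1+o(1)\}\,n\varsigma^2h^{-d/2}\{2J_2R(A^2/f_0)\}^{1/2}\Big].
$$
The first term in the brackets is negligible, because $n\varsigma^2\to\infty$. Dividing by $\varsigma^2h^{-d}=r_n/(J_1-J_2)$ leads to
$$
\liminf_{n\to\infty}n^2h^dV_n\ge\frac{2(J_2-2\varepsilon J_1)^2}{J_2\,R(A^2/f_0)} .
$$
Let $\varepsilon\to0$. Finally, let $A$ be a smooth approximation of $\zeta f_0/\|\zeta f_0\|$, where $\zeta$ is a compactly supported cutoff that increases to one on $\{f_0>0\}$. Then $R(A^2/f_0)\to1/R(f_0)$, and $J_2=c_{s,d}$. ∎

**Proof of Corollary 2.** The proofs use the geometry only through homogeneity, (1), the bumps, elliptic estimates on a compact manifold, and the fact that the heat kernel is a probability density. All of these hold on $\Omega_{q_1}\times\Omega_{q_2}$, which takes the place of both $\mathcal M$ and $\mathcal M_L$. ∎

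## Appendix B. Technical lemmas

### B.1 The estimators

**Lemma 1.** *Let $f\in\mathcal D_s$, $n\ge2$, $h\le1$ and $nh^d\ge1$. With $C$ depending only on $\lambda$ and $q$, the estimator (2) satisfies*
$$
\mathbb E[I_n]\le\langle f-\Lambda f,f\rangle+\frac{C(1+[f]_s)}{nh^d},
$$
$$
\mathbb V\mathrm{ar}[I_n]^{1/2}\le\frac{\{2R(f)(\lambda^2)_h(y,y)\}^{1/2}}n+\frac{2\|f\|_\infty}{n^{3/2}}+\frac{C[f]_s}{n^2h^{d/2}} .
$$
*If $h\to0$, $nh^d\to\infty$ and $J(\lambda^2)>0$, then $nh^{d/2}(I_n-\mathbb E[I_n])\xrightarrow{d}\mathcal N(0,2J(\lambda^2)R(f))$.*

**Proof.** Define the degenerate kernel
$$
H_n(y,y')=\lambda_h(y,y')-\Lambda f(y)-\Lambda f(y')+\langle\Lambda f,f\rangle .
$$
Since $h^2n^4>2$, the two addends of (2) are orthogonal. Expanding the square,
$$
I_n=\langle f-\Lambda f,f\rangle+\frac1{n^2}\sum_{i,j}H_n(Y_i,Y_j)-2\hat\xi^{1/2}\langle\mathsf e_n,f\rangle .
$$
The last term is bounded in absolute value by $Ch^{-d/2}n^{-2}[f]_s$. The terms with $i=j$ contribute a mean of at most $C/(nh^d)$ and a variance of at most $4n^{-3}\|f\|_\infty^2$. The terms with $i\ne j$ are centred and contribute the variance $2n^{-3}(n-1)\mathbb E[H_n^2]$. Moreover,
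$$
\mathbb E[H_n^2]\le\iint\lambda_h(y,y')^2f(y)f(y')=R(f)(\lambda^2)_h(y,y)-\tfrac12D_h(\lambda)^2, \tag{5}
$$
where $D_h(\lambda)^2=\iint\lambda_h(y,y')^2\{f(y)-f(y')\}^2$. This proves both bounds.

For the CLT, note that the two sides of the inequality in (5) differ by $O(1)$. The functional $D_h$ is a seminorm in $\lambda$, and $\limsup h^dD_h(\lambda)^2\le4R(f)J(\lambda^2)$ by (1). For $\lambda(t)=e^{-jt}$, the kernel is a probability density bounded by $Ch^{-d}$, so
$$
h^dD_h(\lambda)^2\le C\langle f-e^{jh^2\Delta}f,f\rangle\to0 .
$$
By Weierstrass' theorem, the span of $\{e^{-jt}:j\ge1\}$ is dense for the norm $J(\lambda^2)^{1/2}$. Hence $h^dD_h(\lambda)^2\to0$ in general, and $h^d\,\mathbb E[H_n^2]\to J(\lambda^2)R(f)$.

Put $G_n(y,y')=\mathbb E[H_n(Y_1,y)H_n(Y_1,y')]$. Theorem 1 of Hall (1984) states that, for a symmetric degenerate kernel, $\sum_{i<j}H_n(Y_i,Y_j)$ is asymptotically normal with variance $n^2\mathbb E[H_n^2]/2$ provided that
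$$
\big(\mathbb E[G_n^2]+n^{-1}\mathbb E[H_n^4]\big)\big/\mathbb E[H_n^2]^2\to0 .
$$
Here $|H_n|\le Ch^{-d}$. The operator with kernel $H_n$ on $L^2(f)$ has norm at most $\|f\|_\infty$, so $\mathbb E[G_n^2]\le\|f\|_\infty^2\mathbb E[H_n^2]$. The ratio is therefore $O(h^d+(nh^d)^{-1})$. ∎

### B.2 Lower bounds

Condition B is assumed in this subsection, and $C$ denotes absolute constants. Put
$$
\hat\theta_k=\langle\hat f-f_0,\psi_k\rangle,\qquad S_k=\sum_{i=1}^n\frac{\psi_k(Y_i)}{f_\theta(Y_i)} .
$$
By Bessel's inequality, $|\hat\theta-\theta|_2^2\le I_n$. The scores $S_k$ are centred and uncorrelated. Since $f_\theta\ge b$ on the supports and $\|\psi_k\|_\infty^2\le nb$,
$$
\mathbb E_\theta[(a^TS)^2]\le\rho^{-2}|a|_2^2,\qquad\mathbb E_\theta[S_k^4]\le4\rho^{-4}. \tag{6}
$$

The unknown centring is removed by using two samples, independent given $\theta$. Primes refer to the second sample. Put $\delta=\hat\theta-\hat\theta'$ and $V=I_n-I_n'$. The first lemma shows that a stable loss forces a stable estimator.

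**Lemma 2.** *Let $\theta=t+\sigma U$, with $t\in[-\tau,\tau]^N$ and $\rho\le\sigma\le\tau$. Then*
$$
\mathbb E\big[|\delta|_{4/3}\mathbb 1\{|V|\le2w\}\big]\le CwN^{1/4}/\rho .
$$

**Proof.** Let $\mathbb E^*$ denote expectation given both samples and any randomization. The supports of the $\psi_k$ are disjoint, so the likelihood factorizes over $k$. Under $\mathbb E^*$ the $\theta_k$ are therefore independent. Their densities vanish at the endpoints and have logarithmic derivatives
$$
T_k=\sigma^{-1}(\nu'/\nu)(U_k)+S_k+S_k' .
$$
The $T_k$ are conditionally independent and centred, and $\mathbb E[T_k^4]\le C\rho^{-4}$ by (6).

For fixed samples, $V$ is affine in $\theta$, with gradient $-2\delta$. Choose $a$, depending only on $\delta$, with $|a|_4\le1$ and $a^T\delta=|\delta|_{4/3}$. Let $\bar V$ be $V$ clipped to $[-2w,2w]$. Integration by parts in the direction $a$ gives
$$
2|\delta|_{4/3}\,\mathbb P^*\{|V|\le2w\}=\mathbb E^*[\bar V\,a^TT]\le2w\Big(\sum_ka_k^2\,\mathbb E^*[T_k^2]\Big)^{1/2}\le2w\Big(\sum_k\mathbb E^*[T_k^4]\Big)^{1/4}.
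$$
Taking expectations and applying Jensen's inequality finishes the proof. ∎

**Lemma 3 (Average bound).** *For $\theta=\tau U$ and every estimator,*
$$
\mathbb E\big[\mathcal Q_n(f_\theta;r,w)^2\big]\le C\bigg\{\frac1N+\Big(\frac r{N\tau^2}\Big)^{1/2}+\Big(\frac r{N^2\rho^2}\Big)^{1/2}+\Big(\frac w{N^{1/2}\rho^2}\Big)^{1/2}\bigg\}.
$$

**Proof.** For $\eta>0$, put
$$
W=\mathbb 1\{|\delta|_{4/3}\le\eta\}\,\min\big\{1,(2-r^{-1/2}|\hat\theta-\theta|_2)_+\big\}.
$$
By Lemma 2 and Markov's inequality,
$$
\mathbb E\big[\mathcal Q_n(f_\theta;r,w)^2\big]\le\mathbb P\{I_n\le r,|V|\le2w\}\le\mathbb E[W]+\frac{CwN^{1/4}}{\rho\eta}. \tag{7}
$$

The field $\theta\mapsto W(\theta-\hat\theta)$ is Lipschitz, with divergence at least $NW-2$. Integration by parts, as in the van Trees inequality (Gill and Levit, 1995), gives
$$
N\,\mathbb E[W]-2\le\mathbb E[W(\hat\theta-\theta)^TT].
$$
Now decompose
$$
(\hat\theta-\theta)^TT=\tau^{-1}(\hat\theta-\theta)^T(\nu'/\nu)(U)+(\hat\theta-\theta)^TS'+(\hat\theta'-\theta)^TS+\delta^TS .
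$$
Where $W>0$, we have $|\hat\theta-\theta|_2\le2r^{1/2}$ and $|\hat\theta'-\theta|_2\le2r^{1/2}+\eta$.

In each of the two middle terms, the estimator and the score are independent given $\theta$. Take absolute values there, bound $W$ by the indicator of the corresponding norm bound, and apply (6). For the outer terms, use the Cauchy–Schwarz and Hölder inequalities. The result is
$$
N\,\mathbb E[W]\le2+\frac{C(rN)^{1/2}}\tau+\frac{4r^{1/2}+\eta}\rho+\frac{\eta(4N)^{1/4}}\rho .
$$
Insert this in (7) with $\eta=(wN)^{1/2}$. ∎

The third term in Lemma 3 produces the transition. It disappears when concentration is assumed at every $\theta$.

**Lemma 4 (Uniform bound).** *If $\mathcal Q_n(f_\theta;r,w)\ge0.99$ for all $\theta\in[-2\tau,2\tau]^N$, then*
$$
1\le C\bigg\{\frac w{N^{1/2}\rho^2}+\Big(\frac r{N\tau^2}\Big)^{1/2}+\frac\rho\tau\bigg\}.
$$

**Proof.** Write $|\cdot|=|\cdot|_{4/3}$. Balls and operator norms refer to this norm. For $t\in(-\tau,\tau)^N$, let $\mathbb P_t$ denote probability when $\theta=t+\rho U$. The proof constructs a smooth centre of $\hat\theta$ under $\mathbb P_t$ and bounds its divergence in two ways.

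*Step 1: concentration of $\hat\theta$.* Let $\eta$ be 100 times the bound in Lemma 2, and put $k(v)=\exp(-|v/\eta|^{4/3})$. We have $\mathbb P_t\{|V|>2w\}\le0.02$ and $1-k(v)\le\min(1,|v|/\eta)$. Hence
$$
\mathbb E_t[1-k(\delta)]\le0.03 .
$$

The two samples share $\theta$, and this dependence must be removed. For a bounded statistic $G$ of one sample, (6) gives $|\nabla_\theta\mathbb E_\theta G|_2^2\le\rho^{-2}\mathbb V\mathrm{ar}_\theta[G]$. Since $(-\log\nu)''\ge8$, the inequality of Brascamp and Lieb (1976) gives $\mathbb V\mathrm{ar}_t[g(\theta)]\le(\rho^2/8)\,\mathbb E_t|\nabla g|_2^2$ for smooth $g$. Together,
$$
\mathbb V\mathrm{ar}_t[G]\le\tfrac98\,\mathbb E_t\big[\mathbb V\mathrm{ar}_\theta[G]\big].
$$

The function $k$ is the characteristic function of a vector $\xi$ of independent symmetric $4/3$-stable variables. Apply the last inequality to $\cos(\xi^T\hat\theta)$ and $\sin(\xi^T\hat\theta)$, add, and average over $\xi$. For two *independent* copies $\hat\theta,\hat\theta''$ under $\mathbb P_t$, this yields $\mathbb E[1-k(\hat\theta-\hat\theta'')]\le0.034$. Therefore
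$$
\mathbb P\{|\hat\theta-\hat\theta''|>\eta\}\le\frac{0.034}{1-e^{-1}}<0.1 .
$$
So every $t$ has an *anchor*, that is, a point $x$ with $\mathbb P_t\{|\hat\theta-x|>\eta\}<0.1$.

*Step 2: a smooth centre.* Let $\zeta:[0,\infty)\to[0,6]$ be $C^1$, concave and nondecreasing, with $\zeta(z)=z$ on $[0,5]$. Put $\Psi(v)=v\,\zeta(z)/z$, where $z=|v|/\eta$. Then $\Psi$ is $C^1$, $|\Psi|\le6\eta$, and $D\Psi(v)=\mathbf I$ for $|v|\le5\eta$. Elsewhere,
$$
\mathbf I-D\Psi(v)=\Big(1-\frac{\zeta(z)}z\Big)\mathbf I+\Big(\frac{\zeta(z)}z-\zeta'(z)\Big)\frac v{|v|}(\nabla|v|)^T,
$$
which has norm at most $1-\zeta'(z)\le1$.

Let $F(t,m)=\mathbb E_t[\Psi(\hat\theta-m)]$. It is $C^1$, because the likelihood ratio with respect to $f_0$ is a polynomial in $\theta$ with bounded coefficients.

If $x$ is an anchor for $t$, then $|F(t,x)|\le1.5\eta$. On the ball of radius $4\eta$ about $x$, the map $m\mapsto m+F(t,m)$ has derivative of norm at most $0.1$. It is thus a contraction of that ball into the ball of radius $2\eta$, and has a unique fixed point $m(t)$ there.

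Any two anchors are within $2\eta$ of each other, so $m(t)$ does not depend on the anchor. An anchor for $t$ is also one for all nearby values of $t$. By the implicit function theorem, $m$ is $C^1$ and
$$
Dm(t)=\mathbf A^{-1}\,\mathbb E_t\big[\Psi(\hat\theta-m(t))S^T\big],\qquad\mathbf A=\mathbb E_t\big[D\Psi(\hat\theta-m(t))\big],
$$
where $\mathbf A^{-1}$ has norm at most $10/9$. Hölder's inequality and (6) give
$$
\operatorname{div}m(t)\le7\eta\,\mathbb E_t|S|_4\le C\eta N^{1/4}/\rho . \tag{8}
$$

*Step 3: accuracy.* The events $\{|\hat\theta-x|\le\eta\}$ and $\{|\hat\theta-\theta|_2^2\le r\}$ intersect. Hence
$$
|m(t)-t|\le3\eta+N^{1/4}r^{1/2}+N^{3/4}\rho .
$$
Let $t=\tau U$ be random. Integration by parts gives
$$
N-\mathbb E[\operatorname{div}m(t)]=\tau^{-1}\mathbb E\big[(m(t)-t)^T(\nu'/\nu)(U)\big]\le\frac{CN^{1/4}}\tau\big(\eta+N^{1/4}r^{1/2}+N^{3/4}\rho\big).
$$
Combine this with (8), recall that $\eta=CwN^{1/4}/\rho$ and $\tau\ge\rho$, and divide by $N$. ∎
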